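# Learnability and Copying in Computational Syntax: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits Hao's (2019) result that three unnatural patterns lie low in the Distributional Learning hierarchy. I give a short, self-contained proof of the classification of all three. The one long argument in the original concerns the claim that $n$ copies of a language $L$ form a congruential $n$-MCFL exactly when $L$ is regular. That claim is false for every $n\ge1$. I prove that it holds, even with no bound on the dimension of the grammar, when $n\geq 2$ and each $w\in L$ extends to a word $wpw\in L$. This includes the Dyck language, for which the claim was needed.

## 1 Introduction

Grammar formalisms that are rich enough for syntax also describe patterns that no human language displays. One might hope that these patterns are missing because they cannot be learned. Hao (2019) tests this hope against Distributional Learning (Clark and Eyraud, 2007), using three patterns from Graf (2013): counting words modulo $n$, free word order, and copying of nested structure. Hao's main result is the following classification, whose terms are defined below.

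**Theorem 1.**

(a) $\mathrm{MOD}_n$ and $\mathrm{MIX}$ are $k$-substitutable for all $k$ and all $n\ge1$.

(b) For $n\ge2$, $\mathrm{COPY}_n(D_1)$ has an $n$-MCFG with the 2-FKP and the 1-FCP.

(c) For $n\ge2$, $\mathrm{COPY}_n(D_1)$ has no congruential MCFG of any dimension.

Hao considers $n=3$ in (b) and (c), and in (c) excludes only grammars of dimension at most 3. The difficulty lies in (c). It is deduced from Hao's principal technical statement, Proposition 17: *$\mathrm{COPY}_n(L)$ is a congruential $n$-MCFL if and only if $L$ is regular.* The argument classifies equivalence classes of tuples and then appeals to a normal form for grammars.

**That proposition is false, so it cannot be proved at full strength.** This paper gives a counterexample, proves a corrected version, and proves all of Theorem 1. The simplification is in (c), which needs neither a classification of tuples nor a normal form. A congruential grammar lets us shorten any long string by a small substitution. In a copy of a Dyck word, such a substitution can change only the end of the word. But $[^N\,]^N$ cannot be shortened by changing its end.

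The shortening step adapts to MCFGs a reduction of Kanazawa and Kappé (2018, Lemma 6) for congruential context-free grammars. The second step tests a substitution in contexts that repeat the copied word. Kuriyama (2026) also uses a repeating context, to show that the copy language fails a form of substitutability. The argument for (a) is known, and the grammars for (b) and for copies of regular languages are Hao's. I know of no other proof of (c) and no earlier correction of Hao's proposition.

Section 2 fixes notation, and Section 3 recalls the learnable classes. Section 4 treats the three patterns in turn, and Section 5 concludes.

## 2 Preliminaries

Alphabets are finite, and $\varepsilon$ is the empty string. The length $|\mathbf x|$ of a tuple of strings is the total length of its components. A *$k$-context* is an expression $\mathbf c=c_0\square c_1\cdots\square c_k$, where the $c_i$ are strings. Filling its holes with $\mathbf x=\langle x_1,\dots,x_k\rangle$ gives
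$$\mathbf c\odot\mathbf x:=c_0x_1c_1\cdots x_kc_k .$$

Fix a language $C$. For a set $\alpha$ of $k$-tuples and a set $\gamma$ of $k$-contexts, put
$$\alpha^\triangleright:=\{\mathbf c\mid \mathbf c\odot\alpha\subseteq C\},\qquad \gamma^\triangleleft:=\{\mathbf x\mid\gamma\odot\mathbf x\subseteq C\}.$$
These definitions imply $\gamma^{\triangleleft\triangleright\triangleleft}=\gamma^\triangleleft$. The members of $\mathbf x^\triangleright:=\{\mathbf x\}^\triangleright$ are the *contexts of* $\mathbf x$. We write $\mathbf x\equiv\mathbf y$ when $\mathbf x^\triangleright=\mathbf y^\triangleright$.

For a language $L$ and a string $s$, let $L/s:=\{u\mid us\in L\}$. We use two standard forms of the Myhill–Nerode Theorem. A language $L$ is regular if and only if there are finitely many sets $L/s$. Moreover, every regular language is a union of classes of a two-sided congruence of finite index.

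### 2.1 Multiple Context-Free Grammars

We use the grammars of Seki et al. (1991), with Hao's conventions.

**Definition 2.** A *multiple context-free grammar* (MCFG) $G$ has finitely many nonterminals, each with a *dimension*, a set of start symbols of dimension 1, and finitely many rules
$$A(f(\mathbf x_1,\dots,\mathbf x_k))\leftarrow B_1(\mathbf x_1)\cdots B_k(\mathbf x_k).$$
Here $\mathbf x_i$ is a tuple of $\dim B_i$ variables, and $f$ builds $\dim A$ strings from terminals and variables. Each variable is used exactly once, and those of each $\mathbf x_i$ keep their order.

The sets of tuples $\mathcal L(G,A)$ are the least sets closed under the rules, and $\mathcal L(G)$ is their union over the start symbols. If all dimensions are at most $n$, then $G$ is an *$n$-MCFG* and $\mathcal L(G)$ is an *$n$-MCFL*.

## 3 Learnable Classes of Languages

Only the definitions of the classes are needed here. See Clark and Yoshinaka (2016) for the learning algorithms. When a grammar $G$ is given, contexts are taken with respect to $\mathcal L(G)$.

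### 3.1 Substitutable Languages

The first condition supports learning from positive data.

**Definition 3.** A language is *$k$-substitutable* if any two $k$-tuples that share one context share all their contexts.

### 3.2 Congruential Languages

The second supports learning from membership and equivalence queries (Yoshinaka and Clark, 2012).

**Definition 4.** An MCFG is *congruential* if $\mathbf x\equiv\mathbf y$ whenever $\mathbf x$ and $\mathbf y$ are generated by the same nonterminal. A *congruential $n$-MCFL* is the language of a congruential $n$-MCFG.

### 3.3 The FKP and the FCP

The last two support learning from positive data and membership queries.

**Definition 5.** An MCFG $G$ has the *$k$-finite kernel property* ($k$-FKP) if each nonterminal $A$ has a set $\alpha$ of at most $k$ tuples with $\mathcal L(G,A)^\triangleright=\alpha^\triangleright$. It has the *$k$-finite context property* ($k$-FCP) if each $A$ has a set $\gamma$ of at most $k$ contexts with $\mathcal L(G,A)^{\triangleright\triangleleft}=\gamma^\triangleleft$.

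## 4 Overgeneration

Propositions 6 and 7 give part (a) of Theorem 1, Corollary 14 gives part (c), and Proposition 15 gives part (b).

### 4.1 Structure-Independent Patterns

Let $\mathrm{MOD}_n$ consist of the strings whose length is divisible by $n\geq1$.

**Proposition 6.** *If $h$ is a homomorphism from strings to an abelian group, then $h^{-1}(0)$ is $k$-substitutable for every $k$. In particular, so is $\mathrm{MOD}_n$.*

*Proof.* Extend $h$ to tuples and contexts by summing over components. Then $\mathbf x^\triangleright=\{\mathbf c\mid h(\mathbf c)=-h(\mathbf x)\}$, and two such sets are equal or disjoint. For $\mathrm{MOD}_n$, take $h(w)=|w|\bmod n$. ∎

This is Hao's computation for $\mathrm{MOD}_n$ with the group left unspecified. Kuriyama (2026, Proposition 3.1) gives a more general form.

### 4.2 Free Word Order

Let $\mathrm{MIX}$ consist of the strings over $\{a,b,c\}$ in which the three letters occur equally often.

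**Proposition 7** (Clark and Yoshinaka, 2016). *$\mathrm{MIX}$ is $k$-substitutable for every $k$.*

*Proof.* In Proposition 6, send $a,b,c$ to $(1,0),(0,1),(-1,-1)\in\mathbb Z^2$. ∎

### 4.3 Copying

**Definition 8.** Fix $n\ge1$ and $\#\notin\Sigma$. For $w\in\Sigma^*$, write $\widehat w:=(w\#)^n$, and call the $n$ copies of $w$ its *blocks*. For $L\subseteq\Sigma^*$, let $\mathrm{COPY}_n(L):=\{\widehat w\mid w\in L\}$. The Dyck language $D_1$ consists of the well-bracketed strings over $\{[\,,]\}$.

We begin with the counterexample.

**Proposition 9.** *For the nonregular language $L=\{a^ib^i\mid i\ge1\}$ and every $n\ge1$, $\mathrm{COPY}_n(L)$ is a congruential $n$-MCFL.*

*Proof.* The language is generated from $S$ by
$$\begin{aligned}
S(x_1\#\cdots x_n\#)&\leftarrow A(x_1,\dots,x_n)\\
A(ax_1b,\dots,ax_nb)&\leftarrow A(x_1,\dots,x_n)\\
A(ab,\dots,ab)&\leftarrow
\end{aligned}$$
The only context of a string generated by $S$ is $\square$.

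The nonterminal $A$ generates the tuples $\langle a^ib^i,\dots,a^ib^i\rangle$ with $i\ge1$. Each of the $n$ components contains $ab$. A string of the language has exactly $n$ occurrences of $ab$, one at the center of each block. So the components must be centered in successive blocks, and the contexts of the tuple are exactly
$$a^j\square b^j\#\cdots a^j\square b^j\#\qquad(j\ge0).$$
These do not depend on $i$. ∎

Hao's footnote 5 mentions essentially this language, but places it in dimension $n+1$. The error is in Hao's Lemma 18, which implies that a $\#$-free $n$-tuple with a context has a finite equivalence class. Its proof assumes, for $n\ge2$, that the tuple has a context in which some $c_i$ contains two $\#$s. The tuple $\langle ab,\dots,ab\rangle$ has no such context, and its class is infinite.

The example works because $ab$ cannot occur twice in a word of $L$. The following condition excludes such landmarks.

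**Definition 10.** A language $L$ is *recurrent* if for each $w\in L$ there is a string $p$ with $wpw\in L$.

Every language closed under concatenation is recurrent, with $p=\varepsilon$. This covers $D_1$, $\mathrm{MIX}$, $\mathrm{MOD}_n$, and $\Sigma^*$.

**Proposition 11.** *If $L$ is regular, then $\mathrm{COPY}_n(L)$ is a congruential $n$-MCFL. Conversely, if $n\ge2$, $L$ is recurrent, and $\mathrm{COPY}_n(L)$ has a congruential MCFG of any dimension, then $L$ is regular.*

We need two lemmas, which already suffice for Theorem 1(c).

**Lemma 12.** *If $G$ is congruential, there is a finite set $P$ of pairs $(\mathbf x,\mathbf y)$, each with $\mathbf x\equiv\mathbf y$ and $|\mathbf x|>|\mathbf y|$, such that every sufficiently long string of $\mathcal L(G)$ equals $\mathbf c\odot\mathbf x$ for some $\mathbf c$ and some $(\mathbf x,\mathbf y)\in P$.*

*Proof.* Discard the nonterminals that generate nothing, and choose a shortest tuple $\mathbf y_A$ in each $\mathcal L(G,A)$. Let $K$ bound $|f(\mathbf y_{B_1},\dots,\mathbf y_{B_k})|$ over all rules. Let $P$ consist of the pairs $(\mathbf x,\mathbf y_A)$ with $\mathbf x\in\mathcal L(G,A)$ and $|\mathbf y_A|<|\mathbf x|\le K$.

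Take a derivation tree of a string longer than every $\mathbf y_A$. Choose a lowest node whose tuple $\mathbf x$ and nonterminal $A$ satisfy $|\mathbf x|>|\mathbf y_A|$. Such a node exists, since the root satisfies the inequality. Its children have tuples of minimum length, so $|\mathbf x|\le K$. Since rules preserve components and their order, the string has the form $\mathbf c\odot\mathbf x$. ∎

For $K\ge1$, call $w,w'\in L$ *$K$-neighbors* if $\widehat w=\mathbf c\odot\mathbf x$ and $\widehat{w'}=\mathbf c\odot\mathbf y$, where $|\mathbf x|,|\mathbf y|\le K$ and $\mathbf x\equiv\mathbf y$ with respect to $\mathrm{COPY}_n(L)$. This relation is symmetric.

**Lemma 13.** *Let $n\ge2$ and let $L$ be recurrent. If $w,w'$ are $K$-neighbors and $|w|\ge2K$, then the first $|w|-2K$ letters of $w$ form a prefix of $w'$.*

*Proof.* Fewer than $K$ of the gaps between letters of $\widehat w$ lie strictly inside components of $\mathbf x$. So among the $K+1$ ways to cut $w=ms$ with $|s|\le K$, there is one that splits no component in any block. Each component then lies within one of the $n+1$ segments of
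$$\widehat w=(m)(s\#m)\cdots(s\#m)(s\#),$$
where an empty component on a boundary is assigned to the left. Replacing $\mathbf x$ by $\mathbf y$ turns these segments into strings $z_0,\dots,z_n$ with $z_0\cdots z_n=\widehat{w'}$ and
$$|z_0|\ge|m|-K\ge|w|-2K.$$

Choose $p$ with $wpw\in L$, and put $t=spm$. The same segments can be found in $\widehat{wpw}$ in two ways:
$$\widehat{wpw}=(m)\,t\,r=wp\,(m)\,r,\qquad\text{where } r=(s\#m)\,t\cdots(s\#m)\,t\,(s\#).$$
Each way exhibits a context of $\mathbf x$, and hence of $\mathbf y$. Thus $\mathrm{COPY}_n(L)$ contains both
$$z_0\,t\,r'\quad\text{and}\quad wp\,z_0\,r',\qquad\text{where } r'=z_1t\cdots z_{n-1}t\,z_n .$$

These strings have equal length, so their first $\#$s are in the same position. As $wp\ne\varepsilon$, it follows that $z_0$ contains no $\#$. Hence $z_0$ is a prefix of $w'$. Also, all $n\ge2$ separators lie in $r'$, so the two strings have the same last block and are equal. Both $z_0$ and $w$ are prefixes of this one string, so they agree on their first $|w|-2K$ letters. ∎

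**Corollary 14.** *For $n\ge2$, no congruential MCFG generates $\mathrm{COPY}_n(D_1)$.*

*Proof.* Otherwise, let $K\ge1$ bound the lengths of the tuples in Lemma 12. For large $N\ge 2K$, the word $[^N\,]^N$ has a shorter $K$-neighbor in $D_1$. By Lemma 13, this neighbor begins with $[^N$. Its length is then at least $2N$, a contradiction. ∎

For a general recurrent language, we must also keep track of which substitutions are available. This takes only finite memory.

*Proof of Proposition 11.* Suppose $L$ is regular. For each of the finitely many sets $X=L/s$ and each $a\in\Sigma$, take the rules
$$\begin{aligned}
A_L(\#,\dots,\#)&\leftarrow\\
A_{X/a}(ax_1,\dots,ax_n)&\leftarrow A_X(x_1,\dots,x_n)\\
S_X(x_1\cdots x_n)&\leftarrow A_X(x_1,\dots,x_n)\qquad\text{if }\varepsilon\in X,
\end{aligned}$$
with the $S_X$ as start symbols. Then $A_X$ generates the tuples $\langle s\#,\dots,s\#\rangle$ with $L/s=X$, so the grammar generates $\mathrm{COPY}_n(L)$. Such a tuple contains all $n$ separators, so its contexts are exactly $u\square\cdots u\square$ for $u\in X$. Concatenating the components of equivalent tuples gives equivalent strings. Hence the grammar is congruential.

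For the converse, take $P$ from Lemma 12 and let $K\geq1$ bound the lengths of its tuples. Let $Q$ consist of the pairs in $P$ and their reverses. Say that $(\mathbf x,\mathbf y)$ *rewrites* $\mathbf c\odot\mathbf x$ to $\mathbf c\odot\mathbf y$. For $(\mathbf x,\mathbf y)\in Q$ and $e\in\Sigma^{2K}$, define
$$R(\mathbf x,\mathbf y,e):=\{\mathbf c\odot\mathbf x\mid\mathbf c\odot\mathbf y\text{ ends in }e\#\},$$
where $\mathbf c$ ranges over all contexts over $\Sigma\cup\{\#\}$. This language is regular: an automaton can guess the positions of the components of $\mathbf x$ and remember the last $2K+1$ letters of the rewritten string. There are finitely many such languages, so one congruence $\sim$ of finite index has each of them as a union of classes.

*Claim.* Let $us,us'\in L$ with $|s|,|s'|\ge2K$, and let $(\mathbf x,\mathbf y)\in Q$ rewrite $\widehat{us}$ to $\widehat{us'}$. If $v\in\Sigma^*$ and $v\sim u$, then $vs\in L$ if and only if $vs'\in L$.

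By symmetry, it suffices to treat $vs\in L$. Write $s'=qe$ with $|e|=2K$. Lemma 13, applied to $us'$ and its neighbor $us$, shows that $q$ is a prefix of $s$. Since $\widehat{vs}\sim\widehat{us}\in R(\mathbf x,\mathbf y,e)$, the same pair rewrites $\widehat{vs}$ to some $\widehat w$, where $w\in L$ ends in $e$. The change in length is the same as before, so $|w|=|vqe|$. By Lemma 13, the first $|vq|$ letters of $w$ form a prefix of $vs$, and therefore equal $vq$. Thus $vs'=w\in L$, proving the claim.

Now fix $N\ge3K$ so large that Lemma 12 applies to $\widehat w$ for all $w\in L$ with $|w|\ge N$. Let $U$ be a $\sim$-class, let $|s|\ge N$, and suppose $u\in U\cap(L/s)$. Some pair in $P$ shortens $us$, by at most $K$ letters. By Lemma 13, the result is $us'$ with $2K\le|s'|<|s|$. The claim gives
$$U\cap(L/s)=U\cap(L/s').$$
By induction, every nonempty set $U\cap(L/s)$ equals one with $|s|<N$, so there are finitely many of these sets. Each $L/s$ is a union of them. Hence there are finitely many sets $L/s$, and $L$ is regular. ∎

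Neither hypothesis of the converse can be dropped. Proposition 9 shows this for recurrence. For $n=1$, the context-free rules $S\to\#\mid T\#$ and $T\to[\,]\mid[T]\mid TT$ form a congruential grammar for $\mathrm{COPY}_1(D_1)$. Indeed, the strings of $S$ have the contexts $l\square$ with $l\in D_1$, and those of $T$ have the contexts $l\square r\#$ with $lr\in D_1$.

It remains to place the Dyck copies in the larger learnable classes.

**Proposition 15.** *For $n\ge2$, $\mathrm{COPY}_n(D_1)$ has an $n$-MCFG with the 2-FKP and the 1-FCP.*

*Proof.* Let $G$ have start symbol $S$ and rules
$$\begin{aligned}
S(x_1\#\cdots x_n\#)&\leftarrow T(x_1,\dots,x_n)\\
T(x_1y_1,\dots,x_ny_n)&\leftarrow T(x_1,\dots,x_n)\,T(y_1,\dots,y_n)\\
T([x_1],\dots,[x_n])&\leftarrow T(x_1,\dots,x_n)\\
T(\varepsilon,\dots,\varepsilon)&\leftarrow
\end{aligned}$$
Then $T$ generates the tuples $\langle w,\dots,w\rangle$ with $w\in D_1$. Hence $\mathcal L(G,S)=\{\square\}^\triangleleft$ and $\mathcal L(G,T)=\{\square\#\cdots\square\#\}^\triangleleft$, which gives the 1-FCP.

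Every string of $S$ has $\square$ as its only context, so $\{\#^n\}$ is a kernel for $S$. For $T$, take the two tuples $\langle w,\dots,w\rangle$ with $w=[[\,]]$ and $w=[\,][\,]$. A common context $\mathbf c$ turns them into distinct strings of the language with equal length. These differ in every block, so each block holds exactly one of the $n$ holes:
$$\mathbf c=l_1\square r_1\#\cdots l_n\square r_n\#.$$
The first difference in block $i$ is at position $|l_i|+2$, and this position is the same for all $i$. Since the blocks of each string are identical, all $l_i$ coincide, and so do all $r_i$. Exchanging one well-bracketed substring for another preserves membership in $D_1$, so $\mathbf c\in\mathcal L(G,T)^\triangleright$. The reverse inclusion holds because $T$ generates both tuples. ∎

## 5 Conclusion

Hao's classification of the three patterns stands, as does the argument that these learnable classes overgenerate. The negative part of the classification follows from comparing two placements of one substitution, and it holds in every dimension.

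What needs revision is the idea that congruential grammars can copy only regular structure. They can copy $a^ib^i$, whose unbounded nesting has a unique center. Regularity becomes necessary once the copied material can recur within a copy. For instance, take any $L\subseteq\Sigma^*$, a new symbol $\diamond$, and $n\ge2$. The language of lists $(L\diamond)^*$ is recurrent, and it is regular exactly when $L$ is. By Proposition 11, $\mathrm{COPY}_n((L\diamond)^*)$ is therefore congruential if and only if $L$ is regular. I have not determined which non-recurrent languages have congruential copies.
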